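# A Chaining-Free Proof of Localized Gradient Bounds for Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Li and Liu proved a high-probability generalization bound for the gradients of primal functions in nonconvex-strongly-concave (NC-SC) stochastic minimax problems. Their bound improves as the parameter approaches the population optimum, and its proof uses generic chaining, entropy integrals and peeling. We give a short proof that uses none of these. We bound the Jacobian of the empirical error at one fixed point and apply Markov's inequality to one weighted integral. The fundamental theorem of calculus then gives the bound at all points and all distances from the optimum. The argument yields the explicit constant 9, removes the second-order term in the dimension, and shows that the dimension of the maximization variable plays no role.

## 1 Introduction

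Adversarial training and robust optimization lead to problems of the form $\min_x\max_y \mathbb E f(x,y;z)$, in which the expectation is known only through $n$ samples. If $f$ is nonconvex in $x$, an algorithm typically finds an approximate stationary point of the empirical primal function $\Phi_S$. Transferring this guarantee to the population primal function $\Phi$ requires a bound on $\|\nabla\Phi(x)-\nabla\Phi_S(x)\|$ that holds for all $x$ at once.

The main theorem of Zhu, Li and Liu [2024, Theorem 1] is such a bound. It consists of a Bernstein term, which depends only on the gradient noise at the optimum $x^*\in\mathbb R^d$, and a term of order

$$\max\Big\{\|x-x^*\|,\frac1n\Big\}\sqrt{\frac{d+\log\log n+\log(1/\delta)}{n}}.$$

The factor $\|x-x^*\|$ is responsible for their $O(1/n^2)$ excess risk bounds, and it accounts for most of the proof. They pair the gradient with a test vector, estimate Orlicz norms of increments, invoke generic chaining for mixed tails, bound two Talagrand functionals by entropy integrals, and peel over the radius.

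We work with derivatives instead of increments. Our contributions are the following.

- We prove their theorem under the same assumptions, without nets, chaining, symmetrization, contraction or peeling. The results we quote are McDiarmid's inequality, applied at a fixed parameter, and Danskin's formula for $\nabla\Phi$.
- We obtain a slightly stronger inequality. The Bernstein term is identical, the unspecified constant becomes $9$, and the term of order $d/n$ disappears.
- We cover two cases that the original statement includes but its proof does not treat: a maximization variable of much larger dimension than $x$, and an optimum with nonzero mean gradient.

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results and compares the proofs. Section 5 derives the excess risk bound, and Section 6 concludes. The appendices contain the proofs. The core of the argument is Lemmas 2 and 3.

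## 2 Related Work

**Uniform convergence of gradients.** Mei, Bai and Montanari [2018] used covering arguments for nonconvex minimization. Foster, Sekhari and Sridharan [2018] used vector contraction inequalities in the style of Maurer [2016]. Zhang, Hu, Zhang and He [2022] obtained a $\tilde O(\sqrt{d/n})$ bound in expectation for NC-SC problems. Our deterministic reduction from $\nabla\Phi-\nabla\Phi_S$ to an empirical average is theirs, and Zhu, Li and Liu use it too.

**Localization.** Xu and Zeevi [2020] proved gradient bounds proportional to $\|x-x^*\|$ for minimization problems by generic chaining and peeling. Zhu, Li and Liu [2024] carried that method over to minimax problems. These two papers are the closest to ours. Xu and Zeevi allow sub-exponential gradient increments, whereas we use the samplewise smoothness assumed in the minimax theorem.

**Suprema through integrals.** Our ingredients are classical. Lemma 2 is an exponential form of Morrey's inequality, proved by the usual averaging along segments [Gilbarg and Trudinger, 1983, Chapter 7]. Controlling the modulus of continuity of a process by one random integral is the idea of Garsia, Rodemich and Rumsey [1970]. Sobolev inequalities are also an established route to uniform convergence in statistics; see, for example, Takabatake, Yu and Zhang [2025, Lemma B.3]. The volume comparison with a shrunken copy of a convex set appears in Blum and Kalai [1999]. One Markov inequality followed by a change of measure is the PAC-Bayesian pattern, which Audibert and Bousquet [2007] combined with chaining. Our contribution is to apply these ideas to the Jacobian, with a weight that produces the localization and the stated dependence on $d$.

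## 3 Preliminaries

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R^{d'}$, and let $S=(z_1,\dots,z_n)$ consist of independent copies of a random element $z$. For a loss $f$ that is integrable in $z$, put

$$F(x,y)=\mathbb E f(x,y;z),\qquad F_S(x,y)=\frac1n\sum_{i=1}^n f(x,y;z_i).$$

Vector norms are Euclidean, $B(a,r)$ is a closed ball, and $\log$ is the natural logarithm. The Jacobian of a map $u$ is $Du$. The operator and Frobenius norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$.

**Definition 1 (Primal functions).** We set $\Phi(x)=\max_{y\in\mathcal Y}F(x,y)$ and $\Phi_S(x)=\max_{y\in\mathcal Y}F_S(x,y)$.

**Assumption 1 (NC-SC problem).** The sets $\mathcal X$ and $\mathcal Y$ are nonempty, compact and convex. For every $z$, the loss is continuously differentiable in $(x,y)$ and $\mu_y$-strongly concave in $y$, and $\nabla f=(\nabla_xf,\nabla_yf)$ is $\beta$-Lipschitz on $\mathcal X\times\mathcal Y$.

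Write $\kappa=\beta/\mu_y$. By strong concavity, the maxima in Definition 1 are attained at unique points $y^*(x)$ and $y_S^*(x)$. Danskin's theorem [1967] states that the maximum of a $C^1$ function over a compact set, when uniquely attained, can be differentiated in the remaining variables by freezing the maximizer. Thus

$$\nabla\Phi(x)=\nabla_xF(x,y^*(x)),\qquad \nabla\Phi_S(x)=\nabla_xF_S(x,y_S^*(x)).\tag{1}$$

Fix a minimizer $x^*$ of $\Phi$, put $y^*=y^*(x^*)$, and let $R_1>0$ satisfy $\mathcal X\subset B(x^*,R_1)$.

**Assumption 2 (Bernstein condition at the optimum).** The moments $\sigma_x^2=\mathbb E\|\nabla_xf(x^*,y^*;z)\|^2$ and $\sigma_y^2=\mathbb E\|\nabla_yf(x^*,y^*;z)\|^2$ are finite. There are $B_x,B_y>0$ such that, for all integers $k\ge2$,

$$\mathbb E\|\nabla_xf(x^*,y^*;z)\|^k\le\frac{k!}2\sigma_x^2B_x^{k-2},\qquad \mathbb E\|\nabla_yf(x^*,y^*;z)\|^k\le\frac{k!}2\sigma_y^2B_y^{k-2}.$$

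**Remark 1.** These are Assumptions 1 and 3 of Zhu, Li and Liu [2024]. They make $\sup_{x,y}\|\nabla f(x,y;z)\|$ integrable, so $\nabla F=\mathbb E\nabla f$. Both $F$ and $F_S$ inherit the smoothness and strong concavity of $f$.

## 4 Localized Convergence and Generalization Bounds

For $\delta\in(0,1)$, define the Bernstein term

$$V=\sqrt{\frac{2\sigma_x^2\log\frac8\delta}{n}}+\frac{B_x\log\frac8\delta}{n}+\kappa\left(\sqrt{\frac{2\sigma_y^2\log\frac8\delta}{n}}+\frac{B_y\log\frac8\delta}{n}\right),$$

and put

$$\rho=\min\Big\{R_1,\frac1n\Big\},\qquad \Lambda=d+\log\frac{2\big(1+\log(R_1/\rho)\big)}{\delta}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. With probability at least $1-\delta$, every $x\in\mathcal X$ satisfies*

$$\|\nabla\Phi(x)-\nabla\Phi_S(x)\|\le V+9\beta(1+\kappa^2)\max\{\|x-x^*\|,\rho\}\sqrt{\frac\Lambda n}.$$

This implies the earlier theorem with $C=9$. In our notation, that theorem reads as follows.

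**Theorem 2 (Theorem 1 of Zhu, Li and Liu [2024]).** *Let Assumptions 1 and 2 hold, and let*

$$\Lambda_0=d+\log\frac{16\log_2(\sqrt2R_1n+1)}{\delta}\ \ge 1.$$

*With probability at least $1-\delta$, every $x\in\mathcal X$ satisfies*

$$\|\nabla\Phi(x)-\nabla\Phi_S(x)\|\le V+C\beta(1+\kappa)^2\max\Big\{\|x-x^*\|,\frac1n\Big\}\left(\sqrt{\frac{\Lambda_0}n}+\frac{\Lambda_0}n\right),$$

*where $C$ is an absolute constant.*

**Remark 2.** The condition $\Lambda_0\ge1$ is automatic when $R_1\ge1/(16n)$. The original statement leaves such a convention implicit, but needs one. For very small $R_1$ its square root is undefined, and at $\Lambda_0=0$ the inequality can fail. For example, take $f=(2+z)x^2/2-y^2/2$ on $[-R_1,R_1]\times[-1,1]$, with $z$ a uniform sign and $n$ odd. The left side at $x=R_1$ is at least $R_1/n$, while $V$ can be made arbitrarily small. Theorem 1 holds for every $R_1>0$.

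**Remark 3 (Idea of the proof).** The problem reduces to bounding $\Delta(x)-\Delta(x^*)$, where $\Delta$ is a centered average of $n$ independent $L$-Lipschitz maps on $\mathbb R^d$. There are three steps.

1. At a fixed $w$, the Jacobian $D\Delta(w)$ is a centered average of bounded matrices with $d$ columns. Its norm $h(w)$ has mean at most $L\sqrt{d/n}$ and sub-Gaussian fluctuations of size $L/\sqrt n$.
2. By Markov's inequality, the integral of $e^{\lambda h(w)}$ against the weight $\max\{\|w-x^*\|,\rho\}^{-d}$ is unlikely to be large. After normalization, this one integral dominates the average of $e^{\lambda h}$ over every ball $B(x^*,r)$ with $\rho\le r\le R_1$.
3. By integration along segments, that average controls the oscillation of $\Delta$ on the ball.

The total mass of the weight is logarithmic in $R_1/\rho$, which explains the $\log\log n$ term. We never need concentration of $\sup_w h(w)$, so no continuity assumption on Hessians is required.

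**Remark 4 (Comparison of proofs).** The original proof runs its chaining argument over pairs $(x,v)$, where $v$ is a test vector. For $\nabla_yf$ it takes $v\in\mathbb R^d$, although this gradient lies in $\mathbb R^{d'}$. With the correct space, that argument gives $d+d'$ in place of $d$. Our proof counts only the columns of a Jacobian, so it gives the stated bound for every $d'$.

The original proof also quotes a vector Bernstein inequality for centered moments, whereas Assumption 2 concerns uncentered moments. The two can differ when the optimum is on the boundary. Lemma 4 handles this case with the same constants.

The standard shortcuts give weaker results. A single net loses a factor $\sqrt{\log n}$; see Zekhnini, Escande and Iutzeler [2026, Remark 3]. Vector contraction applied to the pairs $(x,v)$ gives $d+d'$ and still needs peeling. Chaining directly on the norms of increments would remove $d'$, but would keep the nets, the entropy calculation and the peeling.

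We next recover the dimension-free consequence in Theorem 3 of Zhu, Li and Liu [2024]. We state explicitly the property of $\Phi$ on which their derivation rests.

**Assumption 3 (Error bound).** There is $\mu_x>0$ such that $\mu_x\|x-x^*\|\le\|\nabla\Phi(x)\|$ for all $x\in\mathcal X$.

**Theorem 3.** *Let Assumptions 1–3 hold, and suppose that $n\ge324\beta^2(1+\kappa^2)^2\Lambda/\mu_x^2$. With probability at least $1-\delta$, every $x\in\mathcal X$ satisfies*

$$\|\nabla\Phi(x)-\nabla\Phi_S(x)\|\le\|\nabla\Phi_S(x)\|+2V+\frac{\mu_x}n.$$

*If $\Lambda_0\ge1$, one may replace $\Lambda$ by $\Lambda_0$ in the condition on $n$.*

**Remark 5.** Assumption 3 holds if $\Phi$ is $\mu_x$-strongly convex. It also holds if $\Phi$ is the restriction of a smooth function on $\mathbb R^d$ that satisfies the Polyak–Łojasiewicz (PL) inequality with constant $\mu_x$ and has $x^*$ as its only minimizer [Karimi, Nutini and Schmidt, 2016].

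Zhu, Li and Liu state this consequence under a PL condition alone. That condition controls the distance to the set of minimizers, which is not enough when $x^*$ is fixed. Consider

$$f(x,y;z)=\tfrac12x_1^2+zx_1\sin\tfrac{\pi x_2}{2}-\tfrac12y^2$$

on $[-2,2]^2\times[-1,1]$, with $z$ a uniform sign and $x^*=0$. Here $F$ is PL in $x$ and $\sigma_x=\sigma_y=0$. Let $\bar z$ be the sample mean. At $x=(-\bar z,1)$ we have $\nabla\Phi_S(x)=0$ and $\|\nabla\Phi(x)\|=|\bar z|$. This is of order $n^{-1/2}$, while the claimed bound is $O(1/n)$. Theorems 1 and 2 are unaffected, since they hold for any choice of minimizer.

## 5 Application

In the setting of Theorem 3, suppose also that $\Phi$ satisfies the PL inequality $\Phi(x)-\Phi(x^*)\le\|\nabla\Phi(x)\|^2/(2\mu_x)$. Theorem 3 is uniform in $x$, so it applies to the output $\hat x\in\mathcal X$ of any algorithm. By the triangle inequality, with probability at least $1-\delta$,

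$$\Phi(\hat x)-\Phi(x^*)\le\frac1{2\mu_x}\Big(2\|\nabla\Phi_S(\hat x)\|+2V+\frac{\mu_x}n\Big)^2.$$

If $\|\nabla\Phi_S(\hat x)\|=O(1/n)$ and $\sigma_x^2+\sigma_y^2=O(1/n)$, with the other constants fixed, the right side is $O(\log^2(8/\delta)/n^2)$. An interior empirical saddle point has $\nabla\Phi_S(\hat x)=0$. For an iterative method, one substitutes its optimization guarantee.

## 6 Conclusion

The localized gradient bound for NC-SC minimax problems follows from concentration of a Jacobian at one point and an elementary integral inequality. The minimax structure enters only through the stability of the inner maximizer. The localization step, Lemma 3, applies to any average of i.i.d. uniformly Lipschitz maps, whatever the dimension of their values.

## Appendix A. Auxiliary lemmata

**Lemma 1 (Bounded differences [McDiarmid, 1989]; see Boucheron, Lugosi and Massart [2013, proof of Theorem 6.2]).** *Let $H$ be a real function of $n$ independent variables that changes by at most $c$ when one variable is replaced. Then, for all $\lambda>0$,*

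$$\log\mathbb Ee^{\lambda H}\le\lambda\,\mathbb EH+\lambda^2nc^2/8.$$

**Lemma 2 (Oscillation on a ball).** *Let $u:\mathbb R^d\to\mathbb R^m$ be $C^1$ and let $\lambda,r>0$. Let $A$ be the average of $e^{\lambda\|Du\|_{\rm op}}$ over $K=B(0,r)$. Then, for every $x\in K$,*

$$\|u(x)-u(0)\|\le\frac{3r}{\lambda}\,(d+\log A).$$

*Proof.* Write $h=\|Du\|_{\rm op}$, let $U$ be uniform on $K$, and fix $a\in K$. For $0<t\le1$, the point $U_t=(1-t)a+tU$ is uniform on a subset of $K$ of relative volume $t^d$. Hence $\mathbb Ee^{\lambda h(U_t)}\le t^{-d}A$, and Jensen's inequality gives

$$\lambda\,\mathbb Eh(U_t)\le d\log(1/t)+\log A.$$

Integrate along the segment from $a$ to $U$, whose length is at most $r+\|a\|$. Since $\int_0^1\log(1/t)\,dt=1$,

$$\|\mathbb Eu(U)-u(a)\|\le(r+\|a\|)\int_0^1\mathbb Eh(U_t)\,dt\le\frac{r+\|a\|}{\lambda}\,(d+\log A).$$

Adding the cases $a=x$ and $a=0$ proves the lemma. ∎

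**Lemma 3 (Localized deviation).** *Let $\mathcal X\subset B(x^*,R)\subset\mathbb R^d$ be a closed convex set containing $x^*$. Let $g(x;z)\in\mathbb R^m$ be integrable in $z$ and, for every $z$, $L$-Lipschitz in $x\in\mathcal X$, where $L>0$. For $0<\rho\le R$ and $\eta\in(0,1)$, put*

$$\Delta(x)=\frac1n\sum_{i=1}^ng(x;z_i)-\mathbb Eg(x;z),\qquad \Lambda=d+\log\frac{1+\log(R/\rho)}{\eta}.$$

*With probability at least $1-\eta$, every $x\in\mathcal X$ satisfies*

$$\|\Delta(x)-\Delta(x^*)\|\le9L\max\{\|x-x^*\|,\rho\}\sqrt{\Lambda/n}.\tag{2}$$

*Proof.* Translate so that $x^*=0$. Suppose first that each $g(\cdot;z)$ is $C^1$ and $L$-Lipschitz on all of $\mathbb R^d$. By dominated convergence, $\Delta$ is then $C^1$ and we may differentiate under the expectation. Put $h=\|D\Delta\|_{\rm op}$ and $\lambda=2\sqrt{n\Lambda}/L$, and note that $\Lambda\ge d$.

*Step 1: one point.* Fix $w\in\mathbb R^d$. The matrices $J_i=Dg(w;z_i)$ are i.i.d., have $d$ columns, and satisfy $\|J_i\|_{\rm op}\le L$. Thus $\|J_i\|_{\rm F}^2\le dL^2$, and by independence

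$$\mathbb Eh(w)^2\le\mathbb E\Big\|\frac1n\sum_{i=1}^n(J_i-\mathbb EJ_i)\Big\|_{\rm F}^2\le\frac{dL^2}n.$$

Replacing one sample changes $h(w)$ by at most $2L/n$. Lemma 1 gives

$$\log\mathbb Ee^{\lambda h(w)}\le\lambda L\sqrt{\frac dn}+\frac{\lambda^2L^2}{2n}=2\sqrt{d\Lambda}+2\Lambda\le4\Lambda.$$

*Step 2: one integral.* Let $\omega_d$ be the volume of the unit ball, and define

$$M=\frac1{\omega_d}\int_{B(0,R)}\frac{e^{\lambda h(w)}}{\max\{\|w\|,\rho\}^d}\,dw.$$

By Tonelli's theorem and polar coordinates,

$$\mathbb EM\le e^{4\Lambda}\big(1+d\log(R/\rho)\big)\le e^{4\Lambda}e^d\big(1+\log(R/\rho)\big)=\eta e^{5\Lambda}.$$

By Markov's inequality, $M\le e^{5\Lambda}$ with probability at least $1-\eta$.

*Step 3: all points.* On this event, take any $x\in\mathcal X$ and put $r=\max\{\|x\|,\rho\}\le R$. On $B(0,r)$, the denominator in the integrand of $M$ is at most $r^d$. The average of $e^{\lambda h}$ over that ball is therefore at most $M$. Lemma 2 gives

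$$\|\Delta(x)-\Delta(0)\|\le\frac{3r}\lambda(d+5\Lambda)\le\frac{18r\Lambda}\lambda=9Lr\sqrt{\Lambda/n}.$$

It remains to remove the smoothness assumption. Extend $g(\cdot;z)$ to $\mathbb R^d$ by composing it with the Euclidean projection onto $\mathcal X$, which is 1-Lipschitz. Then convolve with a smooth probability density supported in $B(0,\varepsilon)$. The result is smooth, $L$-Lipschitz, and within $L\varepsilon$ of $g$ on $\mathcal X$. Consequently, with probability at least $1-\eta$, the original $\Delta$ satisfies (2) on $\mathcal X$ with $4L\varepsilon$ added to the right side. These events decrease as $\varepsilon\downarrow0$, and their intersection is the required event. ∎

The last lemma of this appendix is needed only at the optimum. For mean-zero vectors it is the Bernstein inequality of Pinelis and Sakhanenko [1986]. We follow the hyperbolic cosine method (see also Pinelis [1994]) and add one convexity step to allow a nonzero mean.

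**Lemma 4 (Vector Bernstein inequality with uncentered moments).** *Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. in $\mathbb R^m$, with $\mathbb E\|\xi\|^k\le\frac{k!}2\sigma^2B^{k-2}$ for all integers $k\ge2$. For $t>0$, with probability at least $1-2e^{-t}$,*

$$\Big\|\frac1n\sum_{i=1}^n\xi_i-\mathbb E\xi\Big\|\le\sqrt{\frac{2\sigma^2t}n}+\frac{Bt}n.$$

*Proof.* We may assume $\sigma>0$. The function $\psi(v)=\cosh\|v\|$ is smooth, and $\log\psi$ is convex because $\log\cosh$ is convex and increasing on $[0,\infty)$. The eigenvalues of $\nabla^2\psi(v)$ are $\cosh\|v\|$ and $\sinh\|v\|/\|v\|$, both at most $\psi(v)$. Also $\psi(v+w)\le e^{\|w\|}\psi(v)$. Taylor's formula therefore gives

$$\begin{aligned}\frac{\psi(v+w)}{\psi(v)}&\le1+\langle\nabla\log\psi(v),w\rangle+\|w\|^2\int_0^1(1-s)e^{s\|w\|}\,ds\\&=1+\langle\nabla\log\psi(v),w\rangle+\sum_{k\ge2}\frac{\|w\|^k}{k!}.\end{aligned}$$

Take $w=\lambda\xi$ with $0<\lambda<1/B$. The expectation of the last sum is at most $a=\lambda^2\sigma^2/(2(1-\lambda B))$. Using $1+s\le e^s$ and then the convexity of $\log\psi$, we get

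$$\mathbb E\psi(v+\lambda\xi)\le\psi(v)\exp\big(\langle\nabla\log\psi(v),\lambda\mathbb E\xi\rangle+a\big)\le e^a\psi(v+\lambda\mathbb E\xi).$$

Replacing $v$ by $v-\lambda\mathbb E\xi$ shows that $\mathbb E\psi(v+\lambda(\xi-\mathbb E\xi))\le e^a\psi(v)$ for every $v$. By independence and induction, $T=\sum_i(\xi_i-\mathbb E\xi)$ satisfies $\mathbb Ee^{\lambda\|T\|}\le2\,\mathbb E\psi(\lambda T)\le2e^{na}$. Hence $\|T\|\le(na+t)/\lambda$ with probability at least $1-2e^{-t}$. For $1/\lambda=B+\sigma\sqrt{n/(2t)}$, this bound equals $\sqrt{2n\sigma^2t}+Bt$. ∎

## Appendix B. A basic lemma in minimax problems

We include the proof of the following standard fact.

**Lemma 5 (Stability of maximizers).** *Let $p$ and $q$ be differentiable functions on a convex set, maximized at $u$ and $v$ respectively. If $p$ is $\mu$-strongly concave, then $\mu\|u-v\|\le\|\nabla p(v)-\nabla q(v)\|$.*

*Proof.* Optimality gives $\langle\nabla p(u),u-v\rangle\ge0\ge\langle\nabla q(v),u-v\rangle$. Together with strong concavity, this yields

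$$\mu\|u-v\|^2\le\langle\nabla p(v)-\nabla p(u),u-v\rangle\le\langle\nabla p(v)-\nabla q(v),u-v\rangle.$$

The Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix C. Proofs for Section 4

*Proof of Theorem 1.* Lemma 5, with $p=F(x,\cdot)$ and $q=F(x',\cdot)$, shows that $\|y^*(x)-y^*(x')\|\le\kappa\|x-x'\|$. Therefore

$$g(x;z)=(\nabla f)(x,y^*(x);z)\in\mathbb R^{d+d'}$$

is Lipschitz in $x$ with constant $L=\beta\sqrt{1+\kappa^2}$. This map does not depend on $S$. Let $\Delta$ be its centered empirical average, as in Lemma 3, and let $\Delta_1$ and $\Delta_2$ be the blocks corresponding to $\nabla_x$ and $\nabla_y$.

Lemma 5, now with $p=F_S(x,\cdot)$ and $q=F(x,\cdot)$, gives $\|y_S^*(x)-y^*(x)\|\le\|\Delta_2(x)\|/\mu_y$. By (1), smoothness and the Cauchy–Schwarz inequality,

$$\begin{aligned}\|\nabla\Phi(x)-\nabla\Phi_S(x)\|&\le\|\Delta_1(x)\|+\beta\|y_S^*(x)-y^*(x)\|\\&\le\|\Delta_1(x)\|+\kappa\|\Delta_2(x)\|\\&\le\|\Delta_1(x^*)\|+\kappa\|\Delta_2(x^*)\|+\sqrt{1+\kappa^2}\,\|\Delta(x)-\Delta(x^*)\|.\end{aligned}$$

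Apply Lemma 4 to each block of $g(x^*;z)$, with $t=\log(8/\delta)$. Outside an event of probability at most $\delta/4+\delta/4$, the first two terms sum to at most $V$.

Apply Lemma 3 with $R=R_1$ and $\eta=\delta/2$. Outside an event of probability at most $\delta/2$, the last term is at most $9\beta(1+\kappa^2)\max\{\|x-x^*\|,\rho\}\sqrt{\Lambda/n}$ for all $x\in\mathcal X$. A union bound proves the theorem. ∎

*Proof of Theorem 2.* Since $1+\kappa^2\le(1+\kappa)^2$, it suffices to show that, for $x\in\mathcal X$,

$$\max\{\|x-x^*\|,\rho\}\sqrt\Lambda\le\max\{\|x-x^*\|,1/n\}\sqrt{\Lambda_0}.\tag{3}$$

Put $s=R_1n$ and $\ell=\log_2(\sqrt2s+1)$.

If $s\ge1$, then $\rho=1/n$ and $\ell\ge\max\{1,\log s\}$. Thus $2(1+\log s)\le4\ell$, so $\Lambda\le\Lambda_0$ and (3) follows.

If $s<1$, then $\rho=R_1$ and (3) reads $s\sqrt\Lambda\le\sqrt{\Lambda_0}$. Here $\Lambda=d+\log(2/\delta)$ and $\ell\ge\log_2(1+s)\ge s$. Since $\Lambda_0\ge1$,

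$$\Lambda\le\Lambda_0+\log(1/s)\le\Lambda_0\big(1+\log(1/s)\big)\le\Lambda_0/s,$$

which again gives (3). ∎

*Proof of Theorem 3.* Write $E(x)=\|\nabla\Phi(x)-\nabla\Phi_S(x)\|$. The condition on $n$ says that $9\beta(1+\kappa^2)\sqrt{\Lambda/n}\le\mu_x/2$. On the event of Theorem 1, Assumption 3 and the triangle inequality give

$$E(x)\le V+\frac{\mu_x}2\Big(\|x-x^*\|+\frac1n\Big)\le V+\frac{\|\nabla\Phi_S(x)\|+E(x)}2+\frac{\mu_x}{2n}.$$

Rearranging proves the claim. For the version with $\Lambda_0$, apply (3) first. ∎
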